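# Approximating conditional preferences with soft constraints: precision guarantees and their limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft constraints can approximate a CP-net so that outcomes are compared quickly and every entailed preference is kept. The price is that some incomparable outcomes become ordered. We determine the worst case of this price almost exactly, for acyclic CP-nets with $n$ binary features, complete tables and at most $k$ parents per feature, where $k\ge7$ is fixed. A simple scheme with partially ordered costs is always correct on at least a fraction $1/(2\cdot4^k)$ of the pairs of outcomes. No guarantee above $1/(2\cdot4^k-5)$ is possible for Pareto combinations of $2^{o(n)}$ arbitrary utility functions. The same limit applies to all polynomial-time methods unless RP = PSPACE, and to all polynomial-size comparators, however they are generated, unless PSPACE ⊆ P/poly.

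## 1 Introduction and Motivation

A system that acts for a user must both record her preferences and reason with them. CP-nets [Boutilier et al., 2004] suit the first task, since they consist of natural conditional statements. Soft constraints [Bistarelli et al., 1997] suit the second, since they make comparison easy and combine readily with hard constraints.

Domshlak et al. [2003] connected the two formalisms by translating acyclic CP-nets into soft constraints. They required a translation to keep every entailed preference, and named three measures of its quality: precision, generation time and comparison time. Their translations use totally ordered semi-rings, and they proposed partially ordered ones as a route to better precision.

This leaves a basic question: how precise can a tractable approximation be? Hardness of dominance testing does not answer it. A relation can be hard on a few special pairs and still have a simple approximation that is right on nearly all pairs.

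We answer the question in the worst case, for binary nets with complete tables and at most $k\ge7$ parents per feature. Precision is measured on uniformly random pairs of outcomes. We first replace the numerical weights of Domshlak et al. by vectors. This raises the guaranteed precision from zero to $1/(2\cdot4^k)$. We then show that this small guarantee is essentially the best possible. It cannot be raised above $1/(2\cdot4^k-5)$ by larger constraint scopes or by subexponentially many criteria. Under standard complexity assumptions, other tractable semi-rings and unlimited preprocessing do not help either.

All the limits come from one construction, in which an arbitrary space-bounded computation controls dominance between typical outcomes. It also shows that it is PSPACE-hard to distinguish nets that order more than 99.99% of all pairs from nets that order an exponentially small fraction.

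## 2 Formalisms and Measures

### 2.1 Soft constraints

A soft constraint maps the assignments to some features into a c-semi-ring, which provides a partial order and an operation for combining values. Outcomes are compared by their combined values. In the *min+* semi-ring, values are penalties, they are added, and smaller is better. A product of c-semi-rings is again a c-semi-ring, ordered componentwise [Bistarelli et al., 1997].

The *Pareto combination* of real functions $U_1,\dots,U_T$ prefers $y$ to $x$ when $U_i(y)\ge U_i(x)$ for all $i$, with at least one inequality strict. Soft constraints over a product of $T$ totally ordered semi-rings induce such a relation, whatever their number and arity.

### 2.2 CP-nets

Throughout, a *net* is an acyclic CP-net with binary features and complete tables. Its features $1,\dots,n$ are numbered in topological order. In an outcome $x\in\{0,1\}^n$, feature $v$ has a preferred value $f_v(x)$, determined by its parents $Pa(v)$. A *$k$-net* has at most $k$ parents per feature.

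An *improving flip* changes one feature to its preferred value. We write $y\succ x$ if a nonempty sequence of improving flips leads from $x$ to $y$. This relation is a strict partial order [Boutilier et al., 2004].

Testing $y\succ x$ is NP-hard for 3-nets [Lukasiewicz and Malizia, 2019]. The same authors list membership in NP as open for general acyclic binary nets. For generalized CP-nets with cycles, the problem is PSPACE-complete [Goldsmith et al., 2008].

### 2.3 Precision

Unless stated otherwise, probabilities refer to independent uniform outcomes $x$ and $y$. The *density* of a net is $\Pr[x\succ y\text{ or }y\succ x]$.

An *approximation* is a binary relation $\gg$ on outcomes. Following Domshlak et al. [2003], it is *information preserving* if $y\succ x$ implies $y\gg x$. We define its *precision* as the probability that $\gg$ and $\succ$ agree on both $(x,y)$ and $(y,x)$.

An information preserving approximation over a totally ordered semi-ring has no positive guarantee. A net without edges has density at most $2(3/4)^n$. Every class of tied outcomes is an antichain of the Boolean lattice, so ties have probability $O(n^{-1/2})$ by Sperner's theorem. The precision therefore tends to zero.

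Our limits are stated in terms of
$$\varphi_k=\frac1{2\cdot4^k-5}.$$

## 3 Approximating CP-nets with Partially Ordered Costs

Several scalar approximations are known besides min+. They include UCP-nets [Boutilier et al., 2001], the penalties of Li et al. [2011], and the ranks of Laing et al. [2019], which use numbers of directed paths. Wilson [2006] gave a tractable approximation that can leave outcomes incomparable. We know of no earlier precision guarantee for these methods.

The scheme below is a vector version of min+. It also uses the familiar idea of bounding the flips of a feature by those of its parents [Brafman and Domshlak, 2003; Boutilier et al., 2004].

### 3.1 Path-weighted soft constraints

Let $e_u(x)=x_u\oplus f_u(x)$ indicate that $x$ violates the table of $u$. Let $p(u,v)$ be the number of directed paths from $u$ to $v$, with $p(u,u)=1$.

The *path scheme* works in the product of $n$ copies of min+. For each $u$ it has one constraint on $\{u\}\cup Pa(u)$, which charges the vector $(p(u,1),\dots,p(u,n))$ for a violation. Coordinate $v$ of the total cost is
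$$\Phi_v(x)=\sum_u p(u,v)e_u(x)=e_v(x)+\sum_{u\in Pa(v)}\Phi_u(x).$$
Put $\Delta=\Phi(x)-\Phi(y)$. The scheme prefers $y$ to $x$ when $\Delta\ge0$ and $\Delta\ne0$. All numbers have $O(n)$ bits, so generation and comparison take polynomial time.

For example, take the running example of Domshlak et al. Features 1 and 2 prefer the value 1, feature 3 prefers 1 exactly when $x_1=x_2$, and feature 4 prefers $x_3$. The outcomes $0100$ and $1101$ cost $(1,0,1,1)$ and $(0,0,1,2)$, so they correctly remain incomparable. Their min+ penalties are 4 and 3.

Call a net a *parity net* if each $f_v$ is the parity of its parents or the negation of that parity.

**Theorem 1.** *The path scheme is information preserving. On parity nets it coincides with $\succ$.*

**Proof:** An improving flip of $u$ lowers $e_u$ by one, and otherwise changes only the indicators of the children of $u$. For $v\ne u$, the number $p(u,v)$ is the sum of $p(u',v)$ over these children $u'$. Hence $\Phi_v$ does not rise, while $\Phi_u$ falls by one. This proves the first claim.

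For the second, write
$$\Delta_v=\xi_v+\sum_{u\in Pa(v)}\Delta_u,\qquad \xi_v=e_v(x)-e_v(y).\tag{1}$$
Suppose $\Delta\ge0$. We build, in topological order, an improving sequence from $x$ to $y$ in which each $v$ flips $\Delta_v$ times.

Along the sequence built for the earlier features, the preferred value of $v$ changes $\sum_{u\in Pa(v)}\Delta_u$ times. We can thus insert any number of flips of $v$ up to $e_v(x)+\sum_{u\in Pa(v)}\Delta_u$, which is at least $\Delta_v$. Reducing (1) modulo 2 gives $\Delta_v\equiv x_v\oplus y_v$, so $\Delta_v$ flips leave $v$ at $y_v$. □

After irrelevant parents are removed, every 1-net is a parity net. The scheme is thus exact on trees, where dominance is known to be tractable [Boutilier et al., 2004].

### 3.2 The precision guarantee

By acyclicity, $x\mapsto e(x)$ is a bijection. The $\xi_v$ in (1) are therefore independent, and take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.

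**Theorem 2.** *On every $k$-net, the path scheme has precision at least $1/(2\cdot4^k)$.*

**Proof:** Extend $\Delta$ to an infinite sequence by adding isolated features $n+1,n+2,\dots$. Let $E$ be the event that its first two nonzero entries are $1$ and $-1$, in this order. The event with the signs reversed is disjoint from $E$ and equally likely.

On either event, $(\Delta_1,\dots,\Delta_n)$ has entries of both signs, or is zero, or is a signed unit vector. In the first case the scheme is correct by Theorem 1. The other cases have total probability at most $2^{-n}+2n2^{-n-1}=(n+1)2^{-n}$. This is also the probability that $x$ and $y$ differ in at most one feature. On such pairs the scheme is correct, and $(\Delta_1,\dots,\Delta_n)$ does not have both signs. So the precision is at least $2\Pr[E]$.

For a finite set $K$ of positive integers, define
$$g(K)=\sum_{i\ge1,\ i\notin K}2^{-i-|K\cap[1,i)|},\qquad \mu(K)=\sum_{i\ge1,\ i\notin K}2^{-i}.$$
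Let $K_j=\{i: j+i\text{ is a child of }j\}$. The first nonzero entry is $\Delta_j=1$ with probability $2^{-j-1}$. While this is the only nonzero entry, a child of $j$ gets 0 with probability $\frac14$ and cannot get $-1$. Any other feature gets 0 with probability $\frac12$ and $-1$ with probability $\frac14$. It follows that
$$2\Pr[E]=\tfrac12\sum_{j\ge1}2^{-j}g(K_j).$$

We claim that $g\ge\mu^2$. Both sides equal 1 for the empty set. Otherwise, use induction on $\max K$, and let $g',\mu'$ be the values for $\{i-1:i\in K,\ i\ge2\}$. If $1\in K$, then $g=g'/4$ and $\mu=\mu'/2$. If $1\notin K$, then $g=(1+g')/2$ and $\mu=(1+\mu')/2$. The claim follows in both cases.

Finally, at least $v-1-k$ features before $v$ are not its parents. Hence
$$\sum_j2^{-j}\mu(K_j)\ge\sum_{v>k+1}(v-1-k)2^{-v}=2^{-k}.$$
Jensen's inequality gives $\sum_j2^{-j}g(K_j)\ge4^{-k}$. □

### 3.3 Nets that order almost all pairs

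The *band* of length $r$ is the parity net on $1,\dots,r$ in which the parents of each feature are the $k$ preceding ones, or all preceding ones if there are fewer. A pair $(x,y)$ of its outcomes is *good* if $\Delta\ge0$ and $\Delta_r\ge4$.

The reverse of a good pair is not good. By the proof of Theorem 1, a good pair is joined by an improving sequence that flips feature $r$ at least four times.

**Lemma 1.** *For $k\ge2$, we have $2\Pr[\text{good}]\ge1-\varphi_k-8/\sqrt r$.*

**Proof:** Continue recursion (1) forever, and say that it *fails* if some entry is negative. Its state is the window of the last $k$ entries, initially all zero. Let $\alpha$ be the probability of failure from this state, and $\beta$ that from $(0,\dots,0,1)$. Then $\alpha=\frac14+\frac12\alpha+\frac14\beta$, so $\alpha=(1+\beta)/2$.

Call a nonnegative window *safe* if it has two positive entries or ends in 2. After a safe window, the next entry is positive and the next window has two positive entries. So failure never follows.

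From $(0,\dots,0,1)$ we reach a safe window unless the next $k-1$ entries are zero, which has probability $4^{1-k}$. In that case the following entry is 0, 1 or 2, with probabilities $\frac14,\frac12,\frac14$. Hence $\beta=4^{1-k}(\alpha/4+\beta/2)$. Solving gives $\beta=\varphi_k$, and thus $\Pr[\Delta\ge0]\ge1-\alpha=(1-\varphi_k)/2$.

Now $\Delta_r$ is a linear form in $2r$ independent uniform bits, and all its coefficients are nonzero. Such a form takes any given value with probability at most $\binom{2r}{r}4^{-r}\le1/\sqrt r$ [Erdős, 1945]. Excluding the values $0,1,2,3$ proves the lemma. □

## 4 Controlling Dominance by a Computation

We now attach to a band a mechanism that decides which good pairs remain ordered. Acyclic dependencies are known to support PSPACE computations in planning [Jonsson et al., 2014]. Here the tables must be complete, and we cannot choose the initial or final value of any feature. We borrow two standard devices from asynchronous circuits: dual-rail encoding, and gates that wait for their inputs to agree [Sparsø and Furber, 2001].

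Fix a deterministic one-tape Turing machine $M$. A *description of size $S$* of a family $\mathcal F\subseteq\{0,1\}^m$ consists of a word $\omega$ and a bound $S\ge m+|\omega|$ such that $M$, on input $(\omega,z)$, decides within $S$ cells whether $z\in\mathcal F$. Constants in $O(\cdot)$ may depend on $M$, and later on $k$ and $\varepsilon$.

### 4.1 Relays

We first allow incomplete tables. A *switch network* is an acyclic graph of Boolean *switches*, each with at most three parents. Depending on its parents, a switch is *offered* 0, 1 or nothing. A *move* changes a switch to the value offered. A *run* is a sequence of moves from an arbitrary initial state. The *parameters* $z_1,\dots,z_m$ are parentless switches that are never offered anything.

A *relay* is a switch network with a *clock* $s$, which may flip at any time, and an *output* $d$, which is offered either nothing or the current value of $s$. The flips of $s$ divide a run into *periods*, and $d$ moves at most once per period. A *streak* is a sequence of consecutive periods in each of which $d$ moves.

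- The relay *passes* $z$ if some run with parameters $z$ starts with $s=d=0$, begins by flipping $s$, flips $s$ infinitely often, and moves $d$ between every two successive flips.
- It has *bound $\ell$* on $z$ if no run with parameters $z$ has a streak longer than $\ell$.

We use two components. A *pulse* consists of a switch $a$, which is offered $s$, and a switch $\pi$, which is offered $s\oplus a$.

A *checklist* is built from tests $T_1,\dots,T_h$, each a condition on $s$ and one other switch. It has switches $u_1,\dots,u_h$, and its output is $u_h$. Switch $u_j$ is offered $s$ when $T_j$ holds and, if $j>1$, also $u_{j-1}=s$. Otherwise it is offered nothing.

**Lemma 2.** *If $u_h$ moves in each of $h$ consecutive periods, then in the last of them the tests hold in order, that is, at moments $\tau_1\le\dots\le\tau_h$.*

**Proof:** Suppose $u_j$, with $j\ge2$, moves in two consecutive periods. At both moves $u_{j-1}=s$. Since $u_{j-1}$ can move only toward $s$, it moved in the second period, before $u_j$ did. By downward induction, $u_j$ moves in each of the last $j$ periods, and in the last period $u_1,\dots,u_h$ move in order. Each test holds when its switch moves. □

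Conversely, suppose all $u_j$ differ from $s$ when a period begins, and the tests hold in order during it. Then moves of all the $u_j$ can be inserted in that period.

**Lemma 3.** *From a description of size $S$ of $\mathcal F$, we can build in polynomial time a relay with $O(S)$ switches that passes every $z\in\mathcal F$ and has bound 8 on every $z\notin\mathcal F$.*

**Proof:** *Step 1: a transition formula.* Encode configurations of $M$ by $O(S)$ bits, with a successor circuit of size $O(S)$ that leaves halting configurations unchanged. Choose $L=O(S)$ so that $2^L$ exceeds the running time.

Consider pairs $(i,\kappa)$ of an $L$-bit counter and a configuration. A step to $(i',\kappa')$ is *legal* if $i'=i+1\bmod2^L$ and one of the following holds:

- $i'\ne0$ and $\kappa'$ is the successor of $\kappa$;
- $i'=0$, $\kappa$ is accepting, and $\kappa'$ is the initial configuration on $(\omega,z)$.

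A circuit of size $O(S)$ checks legality. Store its gate values as extra bits of the new state. This gives a 3-CNF formula $\psi(z,w,w')$ of size $O(S)$ on extended states $w,w'$.

A *chain* is a sequence of states whose successive members satisfy $\psi$. If $z\in\mathcal F$, an infinite chain exists. A chain with $2^{L+1}$ steps resets the counter twice, and so contains a complete accepting computation. Thus, if $z\notin\mathcal F$, every chain has fewer than $2^{L+1}$ steps.

*Step 2: a relay with an exponential bound.* Take a clock $s$, a pulse, and two registers $X^0,X^1$, each holding a state. Every bit of $X^b$ is offered $\pi$ when $s=b$ and $a\ne b$, and nothing otherwise.

For each $b\in\{0,1\}$ and each clause $l_1\vee l_2\vee l_3$ of $\psi(z,X^{1-b},X^b)$, add two switches $g,g'$ of *type $b$*. They are offered the truth values of
$$(s=b)\wedge(l_1\vee l_2)\qquad\text{and}\qquad(s=b)\wedge(g\vee l_3),$$
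respectively. The output of the relay is that of a checklist. Its first test is $a=s$. Then, for each pair $g,g'$ in turn, it tests $g=0$, then $g'=0$, then $g'=1$. Tests on switches of type $b$ count as true when $s\ne b$. There are $h=O(S)$ tests.

Suppose the tests hold in order in a period with $s=b$. Register $X^{1-b}$ is fixed throughout the period, and $X^b$ is fixed from the first test on. For each clause, $g'$ rises after $g$ was seen at 0. So either $l_3$ is true, or $g$ has risen in the meantime and $l_1\vee l_2$ is true. Hence $\psi(z,X^{1-b},X^b)$ holds at the end of the period.

By Lemma 2, a streak of length $\ell\ge h$ therefore yields a chain with $\ell-h+1$ steps. The relay has bound $2^{L+1}+h$ on every $z\notin\mathcal F$.

For $z\in\mathcal F$, take an infinite chain $w_0,w_1,\dots$. Start with $X^0=w_0$ and all other non-parameter switches at 0. After the $i$th flip of the clock, let $b=i\bmod2$ and proceed as follows.

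1. Clear $X^b$, raise $\pi$, and raise the bits of $X^b$ that are 1 in $w_i$.
2. Move $a$, lower $\pi$, and reset the switches of type $1-b$ to 0.
3. For each pair of type $b$ in turn, raise $g$ if it is offered 1, and then raise $g'$.

The tests hold in order after every flip, so the relay passes $z$.

*Step 3: halving the bound.* Let $R$ be a relay with output $d'$. Build a new relay from a new clock $s$ and a new pulse $a,\pi$, using $\pi$ as the clock of $R$. Its output is that of the checklist
$$d'=1,\qquad a=s,\qquad \pi=0,\qquad d'=0.$$
This adds six switches.

If $R$ passes $z$, so does the new relay. Start the new switches at 0. After each flip of $s$, raise $\pi$ and play one period of the passing run of $R$. Then move $a$, lower $\pi$, and play the next period.

Now suppose $R$ has bound $\ell'$ on $z$, and the new relay has a streak in periods $1,\dots,\ell$, where $\ell>4$. By Lemma 2, the tests hold in order in periods $4,\dots,\ell$. Each of the last three tests, once it has held in its turn, stays true until the period ends. So each of the periods $5,\dots,\ell$ begins with $a\ne s$, and begins and ends with $\pi=d'=0$.

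In such a period, $\pi$ is offered 1 until $a$ moves, and 0 afterwards. It can therefore only rise once and then fall once. Since $d'$ goes from 0 to 1 and back, both flips of $\pi$ occur, and $d'$ follows each before the next. Thus $R$ has a streak of length $2(\ell-4)$, and $\ell\le\ell'/2+4$.

Apply this step $j=O(S)$ times to the relay of Step 2, with $2^j\ge2^{L+1}+h$. On $z\notin\mathcal F$, streaks then have length at most $1+8(1-2^{-j})<9$. □

**Lemma 4.** *For every constant $t$, we can build in polynomial time a switch network with $O(S)$ switches, one of them called $d$, with the following properties. If $z\in\mathcal F$, some run moves $d$ exactly $t$ times. If $z\notin\mathcal F$, no run moves $d$ more than 16 times. Parentless switches are never offered anything.*

**Proof:** Take switches $q_0,\dots,q_t$, where $q_0$ is offered nothing and $q_j$ is offered $q_{j-1}$. By induction, $q_j$ moves at most $j$ times. From the alternating state with $q_t=0$, it can move $j$ times: once at the start, and once after each move of $q_{j-1}$.

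Add $t$ copies of the relay of Lemma 3, with common parameters. The first is clocked by $q_t$, and each later one by the preceding output. Let $d$ be the last output. If $z\in\mathcal F$, interleaving the passing runs transmits all $t$ moves of $q_t$ to $d$.

If $z\notin\mathcal F$, a copy whose clock flips $F$ times has $F+1$ periods. Its output misses at least one of any nine consecutive periods, so it moves at most
$$F+1-\lfloor(F+1)/9\rfloor\le\max(F-1,16)$$
times. After $t$ copies, the count is at most 16. □

### 4.2 From relays to CP-nets

In the next theorem, the net contains a band, called its *head*. A pair of outcomes is good if its restriction to the head is good.

**Theorem 3.** *Fix $k\ge7$ and $\varepsilon>0$. There are constants $C$ and $t$ for which the following holds. From a description of size $S$ of $\mathcal F\subseteq\{0,1\}^m$, we can build in polynomial time a $k$-net $N(\mathcal F)$ with $O(S)$ features. It contains a head of constant length and $m$ disjoint blocks of $2t$ further features each, such that:*

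*(a) $2\Pr[\text{good}]\ge1-\varphi_k-\varepsilon/4$.*

*(b) If $(x,y)$ is good, $z\in\mathcal F$, and $x,y$ agree on every block $i$ with $z_i=1$, then $y\succ x$.*

*(c) Let $0<\eta\le1$. If every collection of at most $C$ members of $\mathcal F$ has at least $\eta m$ positions where all of them equal 1, then the density is at most*
$$2(|\mathcal F|+1)^C\exp(-16^{-t}\eta m).$$

**Proof:** Choose the length $r$ of the head so that $8/\sqrt r\le\varepsilon/4$. Lemma 1 gives (a). Let $\sigma$ be the last feature of the head, and put $C=2^r$ and $t=17C+1$.

*Construction.* Call the network of Lemma 4 the *control*. For each $i\le m$, add *block switches* $c_{i,1},\dots,c_{i,t}$. Switch $c_{i,1}$ is offered $d$ if $z_i=0$, and nothing if $z_i=1$. For $j>1$, switch $c_{i,j}$ is offered $c_{i,j-1}$.

Replace every switch $v$ by two features $v^0,v^1$, its *rails*. We say that $v$ *shows* $b$ if $v^b=1$ and $v^{1-b}=0$. The parents of a rail of $v$ are $\sigma$ and the rails of the parents of $v$, at most seven features in all. The tables are:

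- If $\sigma=0$, rail $v^b$ prefers 1 exactly when all parents of $v$ show values, and these values offer $b$ to $v$.
- If $\sigma=1$, control rails prefer 1 and block rails prefer 0.

Block $i$ consists of the rails of $c_{i,1},\dots,c_{i,t}$.

*Proof of (b).* Take an improving sequence for the head that flips $\sigma$ at least four times. It has four moments, in order, at which $\sigma=1,0,1,0$. We insert all other flips at these moments.

The control can be *loaded* with any desired state. While $\sigma=1$, raise all its rails. Then, while $\sigma=0$, lower the unwanted ones in reverse topological order. These flips are improving, since a parent with both rails raised shows nothing, and parentless switches are offered nothing.

Use the first two moments to make the control show the initial state of a run with parameters $z$ that moves $d$ exactly $t$ times. Still at the second moment, play this run. A move of $v$ to $b$ is played by raising $v^b$ and lowering $v^{1-b}$.

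Blocks with $z_i=1$ are left alone. We treat all other blocks in parallel. Before the run, pass the value of $d$ along each of them, so that all its switches show that value. The successive moves of $d$ then serve to finish $c_{i,t},c_{i,t-1},\dots,c_{i,1}$.

Just before the move that serves $c_{i,j}$, the switches $c_{i,1},\dots,c_{i,j}$ show the value of $d$. After that move, pass the new value along $c_{i,1},\dots,c_{i,j-1}$. Both rails of $c_{i,j}$ now differ from their preferred values, so each may be flipped or left unchanged. Give them their values in $y$, and never touch them again.

Finally, use the last two moments to load the control with its state in $y$. The sequence ends at $y$.

*Proof of (c).* Take any improving sequence from $x$ to $y$. We give every switch a *virtual value* at each moment. Initially it is the first value that the switch ever shows, or 0 if it never shows one. Whenever $v$ shows $1-b$ and the next value it shows is $b$, the rail $v^b$ rises in between. At the first such step, change the virtual value to $b$.

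A shown value always equals the virtual value. By the tables, a change of virtual value made while $\sigma=0$ is therefore a legal move of the switch network. Block switches keep their virtual values while $\sigma=1$, since their rails cannot rise then.

Call a maximal interval with $\sigma=0$ an *epoch*. The head never returns to a state it has left, so there are at most $C$ epochs. In each epoch, the virtual values perform a run with fixed parameters. Let $\mathcal Z$ be the set of those parameter vectors that lie in $\mathcal F$.

Let $i$ be a position at which all members of $\mathcal Z$ equal 1. In an epoch with parameters in $\mathcal F$, switch $c_{i,1}$ does not move. In any other epoch, $d$ moves at most 16 times, so $c_{i,1}$ moves at most 17 times. In total, $c_{i,1}$ moves at most $17C<t$ times.

Call block $i$ *costly* if each $c_{i,j}$ shows 0 in $x$ and shows $(t-j+1)\bmod2$ in $y$. In a costly block, $c_{i,j}$ moves at least $t-j+1$ times. This is clear for $j=t$. For $j<t$, the switches $c_{i,j}$ and $c_{i,j+1}$ both start at 0, so the former moves at least as often as the latter. Their numbers of moves have opposite parity, so it moves strictly more often.

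Thus $y\succ x$ implies that, for some $\mathcal Z\subseteq\mathcal F$ with $|\mathcal Z|\le C$, no block is costly at a position where all members of $\mathcal Z$ equal 1. Blocks are costly independently, each with probability $16^{-t}$. A union bound over $\mathcal Z$ and over the two directions gives (c). □

## 5 Limits on Precision

In this section, $k\ge7$ and $\varepsilon>0$ are fixed. For an approximation $\gg$ of $N(\mathcal F)$, let
$$\mathit{miss}=\Pr[(x,y)\text{ is good and }y\not\gg x].$$
If $(x,y)$ is good, $y\gg x$, and the two outcomes are incomparable, then the approximation errs on this pair and on its reverse. By Theorem 3(a), the precision is at most
$$\varphi_k+\varepsilon/4+2\,\mathit{miss}+\text{density}.$$
Consequently,
$$\text{density}\le\varepsilon/4\ \text{ and }\ \text{precision}\ge\varphi_k+\varepsilon\quad\Longrightarrow\quad\mathit{miss}\ge\varepsilon/4.\tag{2}$$

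### 5.1 Polynomial-time approximations

**Theorem 4.** *For $k\ge7$ and $\varepsilon>0$, there is $\delta>0$ such that it is PSPACE-hard to distinguish $k$-nets of density at least $1-\varphi_k-\varepsilon$ from $k$-nets of density at most $2^{-\delta n}$.*

*Moreover, suppose a polynomial-time algorithm, given $(N,x,y)$, decides an information preserving approximation that has precision at least $\varphi_k+\varepsilon$ on every $k$-net. Then RP = PSPACE.*

**Proof:** Let $M$ ignore $z$ and decide whether $\omega$ is a true quantified Boolean formula. Choose $m$ polynomial in $|\omega|$ and sufficiently large, so that $S=O(m)$ and hence $n=O(m)$.

If $\omega$ is true, then $0^m\in\mathcal F$. By Theorem 3(b), every good pair is ordered, and (a) gives the high density. If $\omega$ is false, then $\mathcal F$ is empty, and (c) with $\eta=1$ gives density $2^{-\Omega(n)}$.

For the second claim, information preservation gives $\mathit{miss}=0$ when $\omega$ is true. When $\omega$ is false, (2) gives $\mathit{miss}\ge\varepsilon/4$. Sampling $O(1/\varepsilon)$ pairs therefore recognizes false formulas with one-sided error. This language is PSPACE-complete. □

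Choosing a good pair with a costly block shows, in passing, that dominance in 7-nets is PSPACE-hard.

### 5.2 Pareto combinations

For the remaining limits, we need individual nets whose ordered pairs are rare but spread very evenly. We obtain them from small-bias sets, in the sense of Naor and Naor [1993].

Identify the joint states of the blocks with $V=\mathbb F_2^{2tm}$, and let $\bar x\in V$ be the block part of $x$. Put
$$\eta=\tfrac12\,4^{-tC},\qquad\gamma=\frac{16^{-t}\eta}{2C},\qquad\lambda=\lceil\gamma m\rceil,\qquad\beta=2^{-\lambda/4}.$$
Fix an even constant $R\ge\max(C,12t/\gamma)$. We also view $V$ as a finite field, and view the *seeds* $w\in\{0,1\}^\lambda$ as elements of it by padding with zeros.

**Lemma 5.** *For large $m$ and every map $G:\{0,1\}^\lambda\to V$, there is a polynomial $Q$ of degree below $R$ over this field such that $H(w)=G(w)+Q(w)$ has the following properties.*

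*(i) Any collection of at most $C$ vectors $H(w)$ vanishes simultaneously on at least $\eta m$ blocks.*

*(ii) $|\mathbb E_w\,\chi(H(w))|\le\beta$ for every nontrivial additive character $\chi$ of $V$.*

**Proof:** Choose $Q$ uniformly. The vectors $H(w)$ are then uniform and $R$-wise independent.

For $C$ distinct seeds, the number of common zero blocks is binomial with mean $2\eta m$. By Chernoff's bound, it is below $\eta m$ with probability at most $e^{-\eta m/4}$. Since $2^{C\lambda}e^{-\eta m/4}\to0$, property (i) holds with probability tending to one.

For a fixed $\chi$, expand the $R$th moment of $\mathbb E_w\chi(H(w))$. Only tuples in which every seed occurs an even number of times contribute, so the moment is at most $R^R2^{-\lambda R/2}$. By Markov's inequality, the bound in (ii) fails with probability at most $R^R2^{-\lambda R/4}\le R^R2^{-3tm}$. There are only $2^{2tm}$ characters, so (ii) also holds with probability tending to one. □

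Given such an $H$, let $\mathcal F$ contain, for each seed $w$, the indicator vector of the zero blocks of $H(w)$. Write $N_G$ for $N(\mathcal F)$.

Membership in $\mathcal F$ is decided by enumerating the seeds, with $Q$ and a defining polynomial of the field supplied in $\omega$. This takes space $O(m)$, plus the space needed to compute $G$.

By (i), Theorem 3(c) and the choice of $\gamma$, the density of $N_G$ is $2^{-\Omega(m)}$. By Theorem 3(b),
$$(x,y)\text{ is good and }\bar y=\bar x+H(w)\text{ for some }w\quad\Longrightarrow\quad y\succ x.\tag{3}$$

**Theorem 5.** *For $k\ge7$ and $\varepsilon>0$, there are $\delta>0$ and arbitrarily large $k$-nets, of density at most $2^{-\delta n}$, on which every information preserving Pareto combination of at most $2^{\delta n}$ real functions has precision below $\varphi_k+\varepsilon$.*

**Proof:** Take $N_G$ with $G=0$, so that $n=O(m)$.

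First let $U$ be any function that increases strictly along $\succ$. Condition on a good pair of head states. The outcomes $x$ and $y$ remain independent, with uniform block parts. Let $\tau$ be the largest number with $\Pr[U(x)\ge\tau]\ge\beta$. Then $\Pr[U(x)>\tau]<\beta$.

Let $A$ be the set of block parts of the outcomes $x$ with $U(x)\ge\tau$, and $B$ that of the outcomes $y$ with $U(y)\le\tau$. Let $\mu_A\ge\beta$ and $\mu_B$ be their relative sizes in $V$. By (3), there are no $v\in A$ and $w$ with $v+H(w)\in B$. Fourier expansion, property (ii), Cauchy–Schwarz and Parseval's identity give
$$0=\mathbb E_{v,w}\,1_A(v)1_B(v+H(w))\ge\mu_A\mu_B-\beta\sqrt{\mu_A\mu_B}.$$
Hence $\mu_B\le\beta$, and so $\Pr[U(y)\le\tau]\le\beta$. If $U(y)\le U(x)$, then $U(x)>\tau$ or $U(y)\le\tau$. Therefore
$$\Pr[U(y)\le U(x)]\le2\beta.$$

Now let $\gg$ be an information preserving Pareto combination of $U_1,\dots,U_T$. Put $U_i'=U_i+\theta\sum_jU_j$, with $\theta>0$ small enough to keep all strict inequalities of each $U_i$. Each $U_i'$ increases strictly along $\succ$. If $U_i'(y)>U_i'(x)$ for all $i$, then $y\gg x$. Thus $\mathit{miss}\le2T\beta$.

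Since $\beta=2^{-\Omega(n)}$, this is below $\varepsilon/4$ when $T\le2^{\delta n}$, $\delta$ is small and $n$ is large. The theorem follows from (2). □

The theorem puts no computational restriction on the functions. Its exponential scale cannot be improved, since $2^n$ functions represent any partial order on the outcomes exactly.

### 5.3 Unlimited preprocessing

One might still hope for a semi-ring with a more intricate order, found by an expensive off-line search. If its constraints have polynomial total size, and its values are combined and compared by polynomial-size circuits, then $\gg$ is computed by a polynomial-size circuit. We now exclude all such circuits.

We use a standard result on hardness amplification, obtained from low-degree extension and the XOR lemma [Babai et al., 1993; see Trevisan and Vadhan, 2007, for PSPACE]:

> If PSPACE ⊄ P/poly, there is a Boolean function $f$ in PSPACE with the following property. For every constant $c$, there are infinitely many $\ell$ such that no circuit of size $\ell^c$ agrees with $f$ on a fraction $\frac12+\ell^{-c}$ of $\{0,1\}^\ell$.

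The generator and hybrid argument below are those of Nisan and Wigderson [1994]. We use the form in which the seed is revealed [Kinne et al., 2012].

**Theorem 6.** *Assume PSPACE ⊄ P/poly. For $k\ge7$ and $\varepsilon>0$, there is a sequence of $k$-nets with the following property. For every constant $c$, infinitely many of them have no information preserving approximation that has precision at least $\varphi_k+\varepsilon$ and is computed by a circuit of size $n^c$.*

**Proof:** For large $\ell$, choose a prime $q$ with $\ell\le q<2\ell$, and put $m=\lfloor q^3/(2t)\rfloor$. Then $\lambda\ge q^2$, so we can index $q^2$ of the seed bits by $\mathbb F_q^2$.

Choose $2tm$ distinct polynomials $P$ of degree at most two over $\mathbb F_q$. The sets $\{(i,P(i)):0\le i<\ell\}$ have size $\ell$, and any two share at most two points. Let $G(w)$ list the values of $f$ on the restrictions of $w$ to these sets. Since $f$ is in PSPACE, the net $N_G$ has size polynomial in $\ell$.

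Suppose a circuit of size $n^c$ computes an approximation of $N_G$ as in the statement. By (2), $\mathit{miss}\ge\varepsilon/4$.

Consider the following test on $(w,v)\in\{0,1\}^\lambda\times V$. Choose $x$ and the non-block features of $y$ uniformly, and set $\bar y=\bar x+v+Q(w)$. Accept if $(x,y)$ is good and $y\not\gg x$. The test has size polynomial in $\ell$. By (3) and information preservation, it never accepts $(w,G(w))$. On uniform $(w,v)$, it accepts with probability $\mathit{miss}$.

Replace the bits of $G(w)$ by uniform bits, one at a time from the end. Some replacement changes the acceptance probability by at least $\varepsilon/(8tm)$. This yields a predictor of that bit, from $w$ and the earlier bits of $G(w)$, with success probability at least $\frac12+\varepsilon/(8tm)$.

By averaging, fix the random choices, and the seed bits outside the set used by the predicted bit, without lowering this probability. Each earlier bit now depends on at most two free bits, and so has a circuit of constant size. We obtain a circuit of size polynomial in $\ell$ that agrees with $f$ on a fraction $\frac12+\Omega(\ell^{-3})$ of $\{0,1\}^\ell$. The degree of the polynomial does not depend on $\ell$, so this is impossible for infinitely many $\ell$. □

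### 5.4 Comparing the approximations

The table gives the precision that information preserving methods can guarantee on all $k$-nets, for fixed $k\ge7$.

| Method | Guarantee | Assumption |
|---|---|---|
| Any totally ordered semi-ring | $0$ | none |
| Path scheme | at least $1/(2\cdot4^k)$ | none |
| Pareto combination of $2^{o(n)}$ functions | at most $1/(2\cdot4^k-5)$ | none |
| Any polynomial-time method | at most $1/(2\cdot4^k-5)$ | RP ≠ PSPACE |
| Any polynomial-size comparator | at most $1/(2\cdot4^k-5)$ | PSPACE ⊄ P/poly |

The path scheme belongs to each of the last three classes. For $k=7$, their best guarantee therefore lies between $1/32768$ and $1/32763$, under the listed assumptions.

These limits are asymptotic and concern the worst case. The constants in our construction are very large, and particular nets can behave much better, as Theorem 1 shows.

## 6 Future Work

The path scheme is exact for $k=1$, and our limits begin at $k=7$. The values $2\le k\le6$ remain open, as does the small gap between the two constants. It would also be useful to identify further restrictions on graphs or tables under which high precision can be guaranteed. Finally, in configuration problems only feasible outcomes are compared, which suggests measuring precision on the solutions of the hard constraints.

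## References

- L. Babai, L. Fortnow, N. Nisan and A. Wigderson. BPP has subexponential time simulations unless EXPTIME has publishable proofs. *Computational Complexity* 3, 1993.
- S. Bistarelli, U. Montanari and F. Rossi. Semiring-based constraint satisfaction and optimization. *JACM* 44, 1997.
- C. Boutilier, F. Bacchus and R. Brafman. UCP-networks: a directed graphical representation of conditional utilities. *UAI*, 2001.
- C. Boutilier, R. Brafman, C. Domshlak, H. Hoos and D. Poole. CP-nets: a tool for representing and reasoning with conditional ceteris paribus preference statements. *JAIR* 21, 2004.
- R. Brafman and C. Domshlak. Structure and complexity in planning with unary operators. *JAIR* 18, 2003.
- C. Domshlak, F. Rossi, K. B. Venable and T. Walsh. Reasoning about soft constraints and conditional preferences: complexity results and approximation techniques. *IJCAI*, 2003. arXiv:0905.3766.
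- P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the AMS* 51, 1945.
- J. Goldsmith, J. Lang, M. Truszczyński and N. Wilson. The computational complexity of dominance and consistency in CP-nets. *JAIR* 33, 2008.
- A. Jonsson, P. Jonsson and T. Lööw. Limitations of acyclic causal graphs for planning. *Artificial Intelligence* 210, 2014.
- J. Kinne, D. van Melkebeek and R. Shaltiel. Pseudorandom generators, typically-correct derandomization, and circuit lower bounds. *Computational Complexity* 21, 2012.
- K. Laing, P. A. Thwaites and J. P. Gosling. Rank pruning for dominance queries in CP-nets. *JAIR* 64, 2019.
- M. Li, Q. B. Vo and R. Kowalczyk. Efficient heuristic approach to dominance testing in CP-nets. *AAMAS*, 2011.
- T. Lukasiewicz and E. Malizia. Complexity results for preference aggregation over (m)CP-nets: Pareto and majority voting. *Artificial Intelligence* 272, 2019.
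- J. Naor and M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM Journal on Computing* 22, 1993.
- N. Nisan and A. Wigderson. Hardness vs randomness. *JCSS* 49, 1994.
- J. Sparsø and S. Furber, editors. *Principles of Asynchronous Circuit Design*. Kluwer, 2001.
- L. Trevisan and S. Vadhan. Pseudorandomness and average-case complexity via uniform reductions. *Computational Complexity* 16, 2007.
- N. Wilson. An efficient upper approximation for conditional preference. *ECAI*, 2006.
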